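# Reward-Biased Exploration for Neural Contextual Bandits with an Arbitrary Unknown Noise Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-biased exploration is built on a likelihood, and the true likelihood is rarely known. We study what this ignorance costs in neural contextual bandits. To every bounded noise law $P$ we attach a complexity $\Gamma_P$, and we give one policy, which is not told $P$, with regret $\widetilde{\mathcal O}(\sqrt{KT\,\Gamma_P})$ against adaptive contexts. We then prove lower bounds for learners that are told $P$. For a max-pooled neuron, every polynomial regret rate available to such a learner is attained by our policy up to logarithms. This holds for **every** bounded noise law, with no assumption of a density, symmetry, smoothness or shape. For the neural tangent kernel class in high dimension, the same holds up to $T^{o(1)}$ for every unimodal law. The optimal rates range from $\sqrt T$ to the familiar $T^{3/4}$. Such adaptation is impossible in parametric bandits. Our results are information-theoretic.

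## 1 Introduction

Reward-biased maximum likelihood estimation (RBMLE) explores by trading the fit of a model against the reward that it promises (Kumar and Becker, 1982). Hung and Hsieh (2022) carried this principle to neural contextual bandits and singled out model misspecification as its first difficulty. Since the reward distribution is unknown, their algorithm uses a surrogate likelihood from an exponential family. Their regret bound, like those of Zhou et al. (2020) and Foster and Rakhlin (2020), sees the noise only through its sub-Gaussian constant or its range. Three questions remain.

- *What is the true likelihood worth?* Edges, atoms and other fine features of the noise can carry far more information than its mean.
- *Can that advantage be recovered from data?* In parametric problems it cannot. Take a two-armed bandit whose noise is uniform on $T^3$ independent Gaussian points. A learner who knows the points identifies an arm's mean from two distinct rewards. To a learner who does not, the data are within total variation $1/T$ of Gaussian data, and the minimax regret is $\Omega(\sqrt T)$. Adaptive location estimation fails even among symmetric unimodal laws (Compton and Valiant, 2025).
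- *Which property of the noise determines the regret?* The Hellinger distance between two translates is not enough. A network can add small perturbations of its own, and these can erase the features that distinguish the translates.

We answer these questions for classes that need about $\delta^{-2}$ bits at accuracy $\delta$, which is the scale of norm-bounded, overparameterized models. Our contributions are as follows.

- We introduce the *masking time* $N_P(\delta)$ of a noise law, which measures how long a reward gap $\delta$ can be concealed. We compute it for all unimodal laws.
- We propose MultiRB, which gives each candidate noise law its own reward bias and scores the fit at all resolutions at once. Its regret is controlled by $N_P$ simultaneously for every $P$ (Theorem 1).
- We prove lower bounds in terms of $N_P$ for learners that know $P$ (Theorems 2 and 3). As a result, knowing the likelihood does not improve the regret exponent (Corollary 1).

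**Notations.** We write $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, use $*$ for convolution, and write $\mu(\cdot-y)$ for a translate and $\widehat\mu$ for a characteristic function. A number is *dyadic* if it equals $2^{-j}$ for an integer $j\ge0$. For a horizon $T\ge2$ and a noise range $B\ge1$, set
$$J=\lceil\log_2T\rceil+8,\qquad \ell=\lceil C_0\log(2BT)\rceil,$$
where $C_0$ is a sufficiently large absolute constant. The letters $C,c$ denote positive absolute constants that do not depend on $C_0$.

## 2 Problem Formulation

### 2.1 Contextual Bandits with General Noise

In round $t\le T$ the learner sees contexts $x_{t,1},\dots,x_{t,K}$, which may depend arbitrarily on the past. It picks $a_t$ and receives
$$r_t=h(x_{t,a_t})+\epsilon_t .$$
The function $h$ belongs to a known class $\mathcal H$ of functions with values in $[-1,1]$. The noise $\epsilon_t$ has law $P$ and is independent of everything that precedes it. The regret is
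$$\mathcal R(T)=\mathbb E\sum_{t\le T}\Big(\max_a h(x_{t,a})-h(x_{t,a_t})\Big).$$

Our only assumption on $P$ is that it is supported on $[-B,B]$. Sub-Gaussian noise is covered too: it is within total variation $T^{-2}$ of its truncation at $B=\mathcal O(\sqrt{\log T})$, which changes the regret of any policy by at most $2$.

The *informed minimax regret* $\mathcal R_P^*(n)$ is the least worst-case regret over $n$ rounds of a policy that knows $P$.

### 2.2 Neural Function Classes

Let a context $x$ consist of $M$ patches $x^{(1)},\dots,x^{(M)}$ in the unit ball of $\mathbb R^d$, with $d\le\infty$. The *max-pooled class* $\mathcal H_{M,d}$ consists of the functions
$$h_\theta(x)=\max_{i\le M}\langle\theta,x^{(i)}\rangle,\qquad\|\theta\|_2\le1 .$$
For $M=1$ and neural tangent kernel (NTK) features, this is the reward model of Zhou et al. (2020) and Hung and Hsieh (2022), up to the norm bound. Our upper bound uses only the following property.

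**Definition 1.** $\mathcal H$ has *description constant* $D$ if for each $1\le j\le J$ there are a finite alphabet, a positive probability distribution $\pi_j$ on it, and a decoder, with the following property. For every $h\in\mathcal H$, a symbol $s_{t,j}$ can be chosen in each round, as a function of $h$ and the contexts so far, such that:

1. from the symbols and contexts so far, the decoder outputs a point of $(2^{-j}\mathbb Z)^K$ within $2^{-j}$ of $(h(x_{t,a}))_a$ in every coordinate;
2. $\sum_{t\le T}\log(1/\pi_j(s_{t,j}))\le D4^j$.

The class $\mathcal H_{M,d}$ has $D=5\log(4KMT)$ for every $d$, and a norm bound $S\ge1$ multiplies this by $S^2$ (Lemma 2).

## 3 An Overview of the Masking Principle

The following heuristic explains why the noise can be learned at no cost. At accuracy $\delta$ the class has about $\delta^{-2}$ free bits, and plain averaging finds them in about $\delta^{-4}$ rounds. Over that many rounds, a unit-norm model can add an independent perturbation of size $\delta^2$ to every reward. So even an informed learner cannot use features of $P$ finer than $\delta^2$. Describing $P$ at resolution $\delta^2$ takes about $\delta^{-2}$ numbers, which is no more than the class already requires.

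To make this precise, we consider perturbations at all scales.

**Definition 2.** Let $\delta=2^{-j_0}$ be dyadic. A *$\delta$-mask* is a real random variable $V$ with finitely valued labels $(Z_j)_{j\ge j_0}$ such that:

1. $Z_{j_0}$ is a uniform sign and $\delta\le Z_{j_0}V\le4\delta$;
2. $Z_{j+1}$ determines $Z_j$, and each value of $Z_j$ confines $V$ to an interval of length $2^{-j}$.

With $\epsilon\sim P$ independent of the mask, its *leakage* is
$$\inf_Q\ \sup_{j\ge j_0}\ 4^{-j}\,\mathbb E\,H^2\big(\mathrm{Law}(V+\epsilon\mid Z_j),\,Q\big),$$
where $Q$ ranges over probability laws. The *masking time* $N_P(\delta)$ is the supremum of the reciprocal leakage over all $\delta$-masks. Finally,
$$\Gamma_P=\max_{\delta\ \text{dyadic}}\ \delta^2\min\{T,N_P(\delta)\}.$$

Thus a mask can hide a sign for $n$ rounds if, at each scale $2^{-j}$, the $n$ rewards reveal no more than the $4^j$ bits available at that scale. Lemma 1 gives $1/2\le\Gamma_P\le10B\sqrt T$.

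## 4 Reward-Biased Exploration with Unknown Noise

### 4.1 Candidate Models

Let $\lfloor y\rfloor_\ell$ be $y$ rounded down to a multiple of $2^{-\ell}$. The level-$j$ *sketch* of a law $P$ lists the real and imaginary parts of $\widehat P(l/B)$, rounded in this way, for $1\le l\le\lceil4\ell B4^j\rceil$. It describes $P$ at resolution $4^{-j}$.

In round $t$, a level-$j$ *node* lists, for every $i\le j$, a level-$i$ sketch and a string of $t$ level-$i$ symbols.

A *model* is a triple $\omega=(v,P,z)$, where $v\in[-1,1]^K$, $P$ is a law on $[-B,B]$, and $z$ is a level-$J$ node. We require that the sketches in $z$ are those of $P$, and that each level-$j$ string in $z$ decodes to within $2^{-j}$ of $v$. We write $z_j$ for the truncation of $z$ to level $j$.

### 4.2 The MultiRB Algorithm

The learner keeps a distribution $q_j$ on the level-$j$ nodes. In each round it chooses an arm distribution $p$ and, for every possible arm $a$ and rounded reward $o$, updated distributions $q_j'(\cdot\mid a,o)\ge q_j/2$. A model scores this choice by
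$$\Phi(p,q';\omega)=\frac{\alpha}{\sqrt{\Gamma_P}}\Big(\max_av_a-\sum_ap_av_a\Big)-\sum_{j=1}^J4^{-j}\sum_ap_a\,\mathbb E_{\epsilon\sim P}\log\frac{q_j'(z_j\mid a,\lfloor v_a+\epsilon\rfloor_\ell)}{q_j(z_j)} .$$

> **Algorithm 1 (MultiRB).** Set $\alpha=B^{-1}\sqrt{(D+B\ell^2)/(KT)}$. Let each $q_j$ be uniform on the level-$j$ nodes with empty strings. In each round:
>
> 1. Observe the contexts. Extend every level-$j$ node by every tuple of symbols $(s_1,\dots,s_j)$, multiplying its weight by $\prod_{i\le j}\pi_i(s_i)$.
> 2. Choose $(p,q')$ to minimize $\sup_\omega\Phi(p,q';\omega)$.
> 3. Play $a_t\sim p$, observe $r_t$, and set $q_j\leftarrow q_j'(\cdot\mid a_t,\lfloor r_t\rfloor_\ell)$.

**Remark 1.** As in RBMLE, the inner maximization trades a bias toward high optimal reward against a logarithmic score. The bias $\alpha/\sqrt{\Gamma_P}$ belongs to the *candidate* law, so the true law is never used. The min–max form is exploration by optimization (Lattimore and György, 2021).

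## 5 Regret Analysis of MultiRB

**Theorem 1.** *Let $\mathcal H$ have description constant $D$. For every $h\in\mathcal H$, every law $P$ on $[-B,B]$ and all adaptive contexts, MultiRB satisfies*
$$\mathcal R(T)\le CBJ\sqrt{(D+B\ell^2)\,KT\,\Gamma_P}.$$

The proof is in Appendix B. The main obstacle is that a change in the rewards could be explained by a change in the noise. Suppose that two explanations agree on arms $a$ and $b$, in the sense that $P*\mu_a\approx P'*\mu_a'$ and $P*\mu_b\approx P'*\mu_b'$. Since convolution commutes,
$$P*\mu_a*\mu_b'\ \approx\ P'*\mu_a'*\mu_b'\ \approx\ P*\mu_b*\mu_a'.$$
The outer terms involve only $P$. Hence any confusion between two noise laws produces a mask for a single known law (Lemma 4).

The next theorem shows that every mask can be used against an informed learner.

**Theorem 2.** *Let $\mathcal H=\mathcal H_{M,d}$ with $M=2^{\ell^3}$ and $d\ge T^2$, and let $K\ge2$. For every law $P$ on $[-B,B]$, every $n\le T$ and every dyadic $\delta$,*
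$$\mathcal R_P^*(n)\ge\frac{\delta\min\{n,N_P(\delta)\}}{B^2\ell^{31}}.$$

Call $P$ *unimodal* if its distribution function is convex to the left of some point and concave to the right. An atom at that point is allowed. For these laws pooling is unnecessary.

**Theorem 3.** *Let $\mathcal H=\mathcal H_{1,d}$ with $d\ge T^2$, and let $K\ge2$. For every unimodal $P$ on $[-B,B]$, every $n\le T$ and every dyadic $\delta$,*
$$\mathcal R_P^*(n)\ge\frac{\delta\min\{n,N_P(\delta)\}}{B^2\,2^{C\sqrt\ell}}.$$

The proofs are in Appendices C and E. On the unit sphere, the ReLU NTK of any fixed depth has the form $\sum_ka_k\langle x,x'\rangle^k$, with dimension-free coefficients $a_k\ge0$ and $a_1>0$. Its ball of radius $a_1^{-1/2}$ therefore contains the linear class, once contexts are padded to unit length. So Theorem 3 also applies to the NTK class.

**Corollary 1 (knowing the likelihood does not improve the rate).** *In the setting of Theorem 2, for every $P$, MultiRB satisfies*
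$$\mathcal R(T)\le(B\ell\log(2K))^{C}\sqrt K\ \max_{n\le T}\sqrt{T/n}\ \mathcal R_P^*(n).$$
*In particular, fix $K$ and let $B$ be at most polylogarithmic. If $a\ge1/2$ and $\mathcal R_P^*(n)\le An^a$ for all $n\le T$, then $\mathcal R(T)=\widetilde{\mathcal O}(AT^a)$. For unimodal $P$, the same holds for the linear and NTK classes in the setting of Theorem 3, with an extra factor $2^{C\sqrt\ell}$.*

*Proof.* Let $\delta$ attain $\Gamma_P$ and put $n=\lceil\min\{T,N_P(\delta)\}\rceil$. Then $\sqrt{T\Gamma_P}\le\sqrt{2T/n}\,\delta\min\{n,N_P(\delta)\}$. Combine Theorem 1 and Lemma 2 with Theorem 2 or 3. ∎

## 6 Explicit Rates

Let $P^\eta=P*\mathrm{Unif}[0,\eta]$ and $\chi_P(\eta)=H^2(P^\eta,P^\eta(\cdot-\eta))$. This compares the masses of adjacent windows of width $\eta$.

**Proposition 1.** *For every unimodal $P$, up to absolute constants,*
$$1/N_P(\delta)\asymp\sup_{\eta\le\delta,\ \eta\ \text{dyadic}}\eta^2\chi_P(\eta).$$

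The proof is in Appendix D. If $\chi_P(\eta)\asymp\eta^\beta$, then $N_P(\delta)\asymp\delta^{-2-\beta}$. For fixed $K$, Theorems 1 and 3 then show that the minimax regret of the high-dimensional NTK class is
$$T^{\frac{1+\beta}{2+\beta}+o(1)},$$
whether or not $P$ is known.

| Unimodal noise | $\beta$ | Regret exponent |
|---|---|---|
| Finite Fisher information | $2$ | $3/4$ |
| Density $\propto(1-y^2)_+^{\beta-1}$ | $1<\beta<2$ | $(1+\beta)/(2+\beta)$ |
| Uniform, or Gaussian truncated at a fixed level | $1$ | $2/3$ |
| An atom at the mode | $0$ | $1/2$ |

## 7 Related Work

The dimension-free rate $T^{3/4}$ and inverse gap weighting go back to Abe and Long (1999) and Foster and Rakhlin (2020). Theorem 1 recovers that rate for every law and improves it whenever $\Gamma_P$ is polynomially smaller than $\sqrt T$. Jia et al. (2024) study dependence on the variance, including for a given class of reward distributions.

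Asymptotic adaptation to unknown noise is classical (Stone, 1975; Bickel, 1982). The closest finite-sample work is by Compton and Valiant (2025). They attain the two-point Hellinger rate for mixtures of symmetric log-concave laws with a common center, and show that this is impossible over symmetric unimodal laws. Kao et al. (2024) and Compton and Schramm (2026) give adaptive estimators for linear regression under restricted noise families. Jirak et al. (2014) and Baraud et al. (2017) obtain fast regression rates with irregular errors. Our $\chi_P$ is related to the smoothed Fisher information of Gupta et al. (2022).

The duality argument follows Lattimore and György (2021), Foster et al. (2022) and Xu and Zeevi (2023). Neu et al. (2024) relate information-directed exploration to reward-biased posteriors. Measuring information scale by scale appears in Asadi et al. (2018), and describing a function by the mistakes of an online learner appears in Ben-David et al. (2009). Appendix C uses the soft-covering idea of Wyner (1975). The new ingredients are masks, the reduction from two noise laws to one, and the realization of masks inside norm-bounded models.

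## 8 Conclusion

For the neural classes studied here, an unknown likelihood can be learned at no cost in the regret exponent. The result has three limitations. MultiRB is not computationally efficient. Corollary 1 compares with the informed regret over all horizons up to $T$, rather than at $T$ alone. The lower bound for completely arbitrary laws uses quasi-polynomially many patches, and we do not know whether it holds without pooling.

# Appendix

## A Supporting Lemmas for the Regret Analysis

We use the following standard facts. $H$ is a metric and does not increase under convolution. $H^2$ is jointly convex, and $H^2/2\le\mathrm{TV}\le H$. Moreover (Yang and Barron, 1998),
$$H^2(\mu,\mu')\le\mathrm{KL}(\mu\|\mu')\le\big(2+\log\|d\mu/d\mu'\|_\infty\big)H^2(\mu,\mu').\tag{1}$$

**Lemma 1.** *For every $\delta$-mask and every $Q$,*
$$\mathbb EH^2(\mathrm{Law}(V+\epsilon\mid Z_{j_0}),Q)\ge\delta^2/(100B^2).$$
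*Moreover, $\delta^{-2}/2\le N_P(\delta)\le100B^2\delta^{-4}$.*

*Proof.* The two conditional laws lie in an interval of length $10B$, and their means differ by at least $2\delta$. Their total variation distance, and hence their Hellinger distance, is at least $\delta/(5B)$. The triangle inequality gives the first claim and the upper bound on $N_P$. The lower bound follows from $H^2\le2$. ∎

**Lemma 2.** *The max-pooled class with $\|\theta\|_2\le S$, $S\ge1$, has description constant $5S^2\log(4KMT)$.*

*Proof.* Let $\eta=2^{-j-1}$. The encoder and decoder keep a vector $w$, initially zero. While some current patch $x$ has $|\langle\theta-w,x\rangle|>\eta$, add $\eta\,\mathrm{sign}(\langle\theta-w,x\rangle)\,x$ to $w$. Each update lowers $\|\theta-w\|_2^2$ by at least $\eta^2$, so there are at most $4S^24^j$ updates in total.

The symbol of a round is its list of patch indices and signs. The decoder rounds $h_w$ to the nearest multiple of $2^{-j}$. Give a list of length $l\le4S^24^j$ probability proportional to $(4KMT)^{-l}$. The normalizing constant is at most $1+1/T$, so the total code length is at most $1+4S^24^j\log(4KMT)$. ∎

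Let $U_j$ be the law of a sum of $\ell$ independent $\mathrm{Unif}[0,4^{-j}/\ell]$ variables.

**Lemma 3.** *For $j\le J$ there are at most $\exp(CB\ell^24^j)$ level-$j$ sketches. If $P$ and $P'$ have the same level-$j$ sketch and $\epsilon'\sim P'$, then for all $y$,*
$$\mathrm{TV}\big(\mathrm{Law}(\lfloor y+\epsilon'\rfloor_\ell)*U_j,\ P(\cdot-y)*U_j\big)\le\kappa:=C\ell BT^22^{-\ell}.$$

*Proof.* The count is immediate. Put $L=\lceil4\ell B4^j\rceil$. For $|l|>L$,
$$|\widehat U_j(l/B)|\le(L/2|l|)^\ell\le2^{-\ell}L^2/l^2.$$
Both $P*U_j$ and $P'*U_j$ lie in an interval shorter than $2\pi B$. Expanding their densities in Fourier series gives
$$\|(P-P')*U_j\|_1\le\sum_{l\in\mathbb Z}|\widehat P(l/B)-\widehat P'(l/B)|\,|\widehat U_j(l/B)|\le8L2^{-\ell}.$$
Also, translating $U_j$ by at most $2^{-\ell}$ moves it by at most $\ell4^j2^{-\ell}$ in total variation. Finally, $4^j\le4^9T^2$. ∎

## B Regret Bound of MultiRB

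### B.1 From Two Noise Laws to One Mask

Fix a round and a finitely supported prior $\nu$ on models. Under $\nu$, let $O_a$ be the rounded reward of arm $a$. Let $R_a$ be its law, and $R_a^y$ its law given a node $y$. Define
$$\iota_a(\omega)=\sum_{j=1}^J4^{-j}H^2(R_a^{z_j},R_a),\qquad\bar\iota_a(\omega)=\sum_{i=1}^J\mathbb E_\nu[\iota_a\mid z_i].$$
Writing $I$ for mutual information and using (1),
$$\mathbb E_\nu\bar\iota_a=J\,\mathbb E_\nu\iota_a,\qquad\mathbb E_\nu\iota_a\le\sum_j4^{-j}I(z_j;O_a).\tag{2}$$

**Lemma 4.** *Let $\omega=(v,P,z)$ and $\omega'=(v',P',z')$ be in the support of $\nu$, and let $a,b$ be arms. Put*
$$g=(v_a-v_b)-(v_a'-v_b'),\qquad\Lambda=\bar\iota_a(\omega)+\bar\iota_b(\omega)+\bar\iota_a(\omega')+\bar\iota_b(\omega').$$
*Then $g^2\le C_1B^2\min\{\Gamma_P,\Gamma_{P'}\}(1/T+\Lambda)$ for an absolute constant $C_1$.*

*Proof.* By symmetry, it suffices to take $g>0$ and prove the bound with $\Gamma_P$. Choose a dyadic $\delta=2^{-j_0}$ with $3\delta\le g<6\delta$. Since $\Gamma_P\ge1/2$, we may assume $\delta^2\ge1/T$. Put $i=j_0+4$, so that $2i\le J$.

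*The mask.* Independently draw a model $\omega^1$ from $\nu$ conditioned on the node $z_i$, a model $\omega^2$ from $\nu$ conditioned on $z_i'$, a uniform sign $\sigma$, and $u\sim U_i$. Set
$$V=u-\tfrac12(v_a+v_b+v_a'+v_b')+\begin{cases}v^1_a+v^2_b,&\sigma=+1,\\ v^1_b+v^2_a,&\sigma=-1.\end{cases}$$
For $j_0\le j\le2i-4$, use the label $Z_j=(\sigma,z^1_{j+4},z^2_{j+4})$. It confines $V$ to an interval of length $4\cdot2^{-j-4}+4^{-i}\le\frac5{16}2^{-j}$. For $j=j_0$ the label is just $\sigma$, and the interval contains $\sigma g/2$. Hence $\delta\le\sigma V\le4\delta$.

For $j>2i-4$, append $\lfloor2^jV\rfloor$ to the previous label. This gives a $\delta$-mask. The levels $j>2i-4$ have leakage at most $2\cdot4^{-j}\le\delta^4$, for any $Q$.

*The other levels.* Let $\mu_a^y$ be the law of the $a$th reward coordinate given a node $y$, and put $\Delta_a(y)=H(R_a^y,R_a)+\sqrt{2\kappa}$. If $y$ extends $z_i$ and $y'$ extends $z_i'$, then Lemma 3 gives
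$$H(P*U_i*\mu_a^y,\ R_a*U_i)\le\Delta_a(y),\qquad H(P'*U_i*\mu_a^{y'},\ R_a*U_i)\le\Delta_a(y'),$$
and likewise for $b$. Let $Q=P'*U_i*\mu_a^{z_i'}*\mu_b^{z_i'}$. Passing through the law $P'*U_i*\mu_a^{z_i'}*\mu_b^{y'}$, we obtain
$$H(P*U_i*\mu_a^y*\mu_b^{y'},\,Q)\le\Delta_a(y)+\Delta_a(z_i')+\Delta_b(y')+\Delta_b(z_i').$$
The law $Q$ is symmetric in $a$ and $b$, so the same bound holds with the arms exchanged. Square, average, and translate $Q$ by the constant in the definition of $V$. For $j_0\le j\le2i-4$ this yields
$$\mathbb EH^2(\mathrm{Law}(V+\epsilon\mid Z_j),Q)\le C(4^j\Lambda+\kappa).\tag{3}$$

*Conclusion.* By the choice of $C_0$, we have $C\kappa\le\delta^2/(200B^2)$. Comparing (3) at $j=j_0$ with Lemma 1 gives $\delta^4\le CB^2\Lambda$. Every level therefore has leakage at most $CB^2\Lambda$, so $1/N_P(\delta)\le CB^2\Lambda$. The definition of $\Gamma_P$ gives $\delta^2\le\Gamma_P(1/T+1/N_P(\delta))$, and the claim follows. ∎

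### B.2 Proof of Theorem 1

We first show that in every round
$$\min_{p,q'}\sup_\omega\Phi(p,q';\omega)\le CB^2JK\alpha^2+1/T.\tag{4}$$

*Duality.* In the variables $p_a$ and $p_aq_j'(\cdot\mid a,o)$, the learner's set is compact and convex. The function $\Phi$ is convex on it, since $(x,y)\mapsto x\log(x/y)$ is convex. It is continuous, since $q_j/2\le q_j'\le1$. By the minimax theorem (Fan, 1953), it suffices to find, for every finitely supported $\nu$, a pair $(p,q')$ for which $\mathbb E_\nu\Phi$ obeys the bound in (4).

*The update.* Let $q_j'(\cdot\mid a,o)$ be the average of $q_j$ and the posterior law of $z_j$ given $O_a=o$. By the AM–GM inequality and the nonnegativity of KL,
$$\mathbb E\log\frac{q_j'(z_j\mid a,O_a)}{q_j(z_j)}\ge\frac12\mathbb E\log\frac{\nu(z_j\mid O_a)}{q_j(z_j)}\ge\frac12I(z_j;O_a).$$
By (2), the term subtracted in $\mathbb E_\nu\Phi$ is at least $\frac12\sum_ap_a\mathbb E_\nu\iota_a$.

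*The arm distribution.* Define
$$s=\mathbb E_\nu\Gamma_P^{-1/2},\qquad\bar v=\mathbb E_\nu[\Gamma_P^{-1/2}v]/s,\qquad\gamma=s/(6C_1B^2J\alpha).$$
Let $b$ maximize $\bar v_b$, and put $e_a=\bar v_b-\bar v_a$. Set $p_a=1/(2K+\gamma e_a)$ for $a\ne b$, which leaves $p_b\ge1/2$.

For a model with best arm $a^*$, put $u_a=v_a-v_b+e_a$. Its regret is
$$(u_{a^*}-e_{a^*})+\sum_ap_a(e_a-u_a)\le\frac{4K}\gamma+\frac\gamma2\sum_ap_au_a^2.\tag{5}$$
Here we used $p_ae_a\le1/\gamma$ and $-u_a\le\gamma u_a^2/4+1/\gamma$. We also used $u_{a^*}\le\gamma p_{a^*}u_{a^*}^2/4+1/(\gamma p_{a^*})$ if $a^*\ne b$. The first bracket vanishes if $a^*=b$.

Let $g(\omega,\omega')$ and $\Lambda$ be as in Lemma 4 for the arms $a,b$. Then $u_a=\mathbb E_{\omega'}[\Gamma_{P'}^{-1/2}g]/s$. Jensen's inequality and Lemma 4 give
$$\mathbb E_\omega\frac{u_a^2}{\sqrt{\Gamma_P}}\le\frac1s\,\mathbb E_{\omega,\omega'}\frac{g^2}{\sqrt{\Gamma_P\Gamma_{P'}}}\le\frac{C_1B^2}s\Big(\frac1T+2J\,\mathbb E_\nu\iota_a+2J\,\mathbb E_\nu\iota_b\Big).$$
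Since $p_b\ge1/2$, we have $\mathbb E_\nu\iota_b\le2\sum_ap_a\mathbb E_\nu\iota_a$. By (5), the first term of $\mathbb E_\nu\Phi$ is at most
$$24C_1B^2JK\alpha^2+\frac1{12JT}+\frac12\sum_ap_a\mathbb E_\nu\iota_a .$$
This proves (4).

*Summation.* In each round, the true rewards, the true law and the symbols of Definition 1 form a model. This model is determined before the arm is drawn. Apply (4) to it, take expectations, and sum over the rounds.

At level $j$ the logarithms telescope. Their sum is at most the initial negative log-weight plus the code lengths of levels $1,\dots,j$. By Lemma 3, this is at most $C(B\ell^2+D)4^j$. Therefore
$$\frac{\alpha\,\mathcal R(T)}{\sqrt{\Gamma_P}}\le CB^2JKT\alpha^2+1+CJ(D+B\ell^2).$$
Substituting $\alpha$ completes the proof. ∎

## C Lower Bound for Every Noise Law

We prove Theorem 2. By duplicating arms, we may take $K=2$. One round with contexts $\pm x$ and parameter $\pm x$, for a unit vector $x$, shows that $\mathcal R_P^*(n)\ge1$.

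Put $\bar n=\min\{n,N_P(\delta)\}$. We may assume $\delta\bar n>B^2\ell^{31}$. By Lemma 1, this implies $1/T\le\delta\le\ell^{-10}$. Write $\delta=2^{-j_0}$. For $j_0\le j\le J$, let
$$d_j=\lfloor4^j/\ell^5\rfloor,\qquad b_j\sim\mathrm{Unif}\{\pm1\}^{d_j}\ \text{independently}.\tag{6}$$
We use $m=\lfloor\bar n/\ell^{10}\rfloor$ rounds, after which all contexts are zero.

**Step 1: generating a mask from random bits.** Take a $\delta$-mask and a law $Q$ witnessing leakage at most $2/\bar n$. Let $Y_j$ be a function of $Z_j$ with $Y_j\in2^{-j}\mathbb Z$ and $|V-Y_j|\le2^{-j}$. Then $Y_{j_0}$ has at most two values and $|Y_j-Y_{j-1}|\le3\cdot2^{-j}$. By convexity, the leakage bound persists when $Z_j$ is replaced by $Y_{\le j}$.

Round the conditional probabilities of $Y_j$ given $Y_{<j}$ to multiples of $2^{-\ell}$, without enlarging their supports. Then $Y_j$ is a function of $Y_{<j}$ and a uniform seed $u_j\in\{\pm1\}^\ell$. Draw $V$ from its original conditional law given $Y_{\le J}$, and let $r=V+\epsilon$.

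The joint law has moved by at most $7\ell2^{-\ell}\le1/(10T)$ in total variation. Hence both $V\ge\delta$ and $V\le-\delta$ have probability at least $0.4$, and
$$\mathbb EH^2(\mathrm{Law}(r\mid Y_{\le j}),Q)=H^2\big(\mathrm{Law}(Y_{\le j},r),\mathrm{Law}(Y_{\le j})\otimes Q\big)\le C4^j/\bar n .$$
By convexity, the same bound holds with $Y_{<j}$ in place of $Y_{\le j}$. The likelihood ratio between the two conditional laws of $r$ is at most $2^\ell$. The triangle inequality and (1) give
$$I(u_j;r\mid u_{<j})\le C\ell4^j/\bar n.\tag{7}$$

**Step 2: the instance.** In round $t$, each bit of the seed $u_{t,j}$ is the product of a uniform sign and $\ell$ independently and uniformly chosen coordinates of $b_j$. The signs and indices are independent and public. One arm has value $0$. The other has the value $V_t$ generated from these seeds.

To realize this in $\mathcal H_{M,d}$, let
$$\theta=\Big(\tfrac12,\ \big(\tfrac12\ell^22^{-j}b_j\big)_j,\ \big(4(V_t-Y_{t,J})\big)_{t\le m}\Big).\tag{8}$$
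Its dimension is at most $T^2$, and $\|\theta\|_2^2\le\frac14+\frac14+16T4^{-J}\le1$.

Round $t$ reads a set $A_j$ of at most $\ell^2$ coordinates of each $b_j$. Write $Y_{t,J}=G(w)$, where $w$ collects these at most $\ell^3$ signs. If $w$ and $w'$ first differ at level $j$, then $|G(w)-G(w')|\le12\cdot2^{-j}$. Consequently,
$$G(w)=\max_{w'}\Big\{G(w')-6\sum_j2^{-j}\sum_{i\in A_j}(1-w_iw_i')\Big\}.$$
For each $w'$, form a patch with the following nonzero entries:

- $2(G(w')-6\sum_j2^{-j}|A_j|)$ in the first coordinate, which has absolute value at most $1/2$;
- $12w_i'/\ell^2$ in each coordinate $i$ that is read;
- $1/4$ in the $t$th coordinate of the last block.

The squared norm is at most $\frac14+144/\ell+\frac1{16}\le1$. There are at most $2^{\ell^3}$ patches. They depend only on public variables, and their pooled value is $V_t$.

**Step 3: the seeds look fresh.** Fix $t\le m$. Consider the joint law of the public variables, the rewards $r_1,\dots,r_{t-1}$ of the second arm (played or not), and $V_t$. For $j=J,J-1,\dots,j_0$ in turn, replace the level-$j$ seeds by independent uniform seeds. We claim that each replacement changes this law by at most $C\ell^{-2}$ in total variation.

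In the $j$th replacement, also reveal $b_{<j}$, and reveal $u_{t,j}$ in place of $V_t$. This can only increase the distance. The finer seeds are already fresh, so each round passes its level-$j$ seed through a known channel, independently of the other rounds.

Let $\mathbb E_0$ denote expectation after the replacement. Let $L_b$ be the likelihood ratio of the law before the replacement, given $b_j=b$, to the law after it. The public signs make all seeds uniform for every $b$. So by (7), before the replacement,
$$\mathbb E\log L_{b_j}\le Cm\ell4^j/\bar n+\ell .$$
Put $A=e^{d_j/16}$. Since $\mathbb E(\log L_{b_j})_+\le\mathbb E\log L_{b_j}+1$, Markov's inequality gives
$$\pi:=\Pr(L_{b_j}>A)\le C\ell^{-4}.$$

For fixed $b,b'$, let $\varrho=\langle b,b'\rangle/d_j$. The seeds $u,u'$ that they produce in one round have density $\prod_{i\le\ell}(1+\varrho^\ell u_iu_i')$ with respect to independent uniform seeds. If $|\varrho|\le1/2$, it follows that
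$$\mathbb E_0[L_bL_{b'}]\le(1+2^{-\ell})^{\ell T}\le1+\ell^{-4}.$$
By Hoeffding's inequality, the other pairs form a fraction at most $2e^{-d_j/8}$.

Let $X$ be the average of $L_b\mathbf 1\{L_b\le A\}$ over $b$. Then
$$\mathbb E_0X=1-\pi,\qquad\mathbb E_0X^2\le1+\ell^{-4}+2Ae^{-d_j/8}\le1+2\ell^{-4}.$$
The total variation distance is at most $\pi+\mathbb E_0|X-1|\le C\ell^{-2}$, as claimed.

**Step 4: regret.** The replacements together cost at most $C/\ell\le0.1$. After them, $V_t$ is independent of the public variables and the earlier rewards. The rewards of the zero arm are independent noise. So any learner picks an arm with gap at least $\delta$ with probability at least $0.3$ in each round. The average regret over our random instances is at least $0.3\,\delta m$, which proves Theorem 2. ∎

## D The Masking Time of a Unimodal Law

We prove Proposition 1. Put $\rho_\eta(y)=H(P^\eta,P^\eta(\cdot-y))$.

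**Lemma 5.** *If $P$ is unimodal, then $\rho_\eta(y)$ is nondecreasing in $|y|$, and $\rho_\eta^2(\eta/A)\le65\rho_\eta^2(\eta)/A$ for every positive integer $A$.*

*Proof.* Place the mode at $0$. The density of $P^\eta$ is $(F(x)-F(x-\eta))/\eta$, where $F$ is the distribution function of $P$. Its square root $f$ is unimodal. It is nondecreasing on $(-\infty,0)$, concave on $(0,\eta)$, and nonincreasing on $(\eta,\infty)$.

The superlevel sets of $f$ are nested intervals. The overlap of one such interval with a translate of another is nonincreasing in the size of the translation. Thus $\int f(x)f(x-y)\,dx$ is nonincreasing in $|y|$, which is the first claim.

Let $o$ be the oscillation of $f$ on $[-\eta,2\eta]$. By concavity, the mean of $f$ on $(0,\eta)$ exceeds $\min\{f(-\eta),f(2\eta)\}$ by at least $o/2$. Comparing $f$ on $(0,\eta)$ with its translate by $\pm2\eta$ gives $\eta o^2/4\le\rho_\eta^2(2\eta)\le4\rho_\eta^2(\eta)$. Now
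$$A\rho_\eta^2(\eta/A)=\int\sum_{i=0}^{A-1}\Big(f\big(x+\tfrac{(i+1)\eta}A\big)-f\big(x+\tfrac{i\eta}A\big)\Big)^2dx .$$
For $|x|>\eta$ the increments have one sign, so the sum is at most $(f(x+\eta)-f(x))^2$. For $|x|\le\eta$ it is at most $2o^2$. The integral is therefore at most $\rho_\eta^2(\eta)+4\eta o^2\le65\rho_\eta^2(\eta)$. ∎

*A mask with small leakage.* Let $\lambda=\sup_{\eta\le\delta}\eta^2\chi_P(\eta)$. Take $V$ uniform on $[-2\delta,-\delta)\cup[\delta,2\delta)$, labelled by the cells of the grids $2^{-j}\mathbb Z$. The two top-level conditional laws of $V+\epsilon$ are within $3\sqrt{\chi_P(\delta)}$ of each other in $H$. Let $Q$ be either of them. By convexity, each level-$j$ conditional law is within $\sqrt{\chi_P(2^{-j})}\le2^j\sqrt\lambda$ of its parent. Summing, it is within $5\cdot2^j\sqrt\lambda$ of $Q$. So $1/N_P(\delta)\le25\lambda$.

*No mask does better.* Consider a mask with leakage less than $\lambda'$, a dyadic $\eta\le\delta$, and the level with $2^{-j}=2^{-11}\eta$. There are two label values of opposite sign whose conditional laws $\mu_\pm$ of $V$ satisfy $H^2(P*\mu_+,P*\mu_-)\le4^{j+1}\lambda'$. Their supports have diameter at most $2^{-j}$ and are at least $2\delta$ apart. Convolve with $\mathrm{Unif}[0,\eta]$. Convexity and Lemma 5 give
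$$H(P*\mu_+,P*\mu_-)\ge\rho_\eta(\eta)-2\rho_\eta(2^{-11}\eta)\ge\tfrac12\sqrt{\chi_P(\eta)}.$$
Hence $\eta^2\chi_P(\eta)\le C\lambda'$. ∎

## E Lower Bound Without Pooling

We prove Theorem 3. Keep the reductions at the start of Appendix C and the bits (6). Now use $m=\lfloor\bar n/(B^22^{C_2\sqrt\ell})\rfloor$ rounds, where $C_2$ is a large absolute constant. If $m=0$, the claim follows from $\mathcal R_P^*(n)\ge1$.

**Step 1: the instance.** Draw independent public variables $g_{t,j}\sim\mathrm{Unif}[-1,1]^{d_j}$ and $w_t\sim\mathrm{Unif}[-\ell\delta,\ell\delta]$, and hidden variables $\zeta_t\sim\mathrm{Unif}[0,2^{-J}]$. The two arms have values $w_t$ and
$$V_t=\sum_{j=j_0}^J2^{-j}\frac{\langle b_j,g_{t,j}\rangle}{\sqrt{d_j}}+\zeta_t .$$
Use the parameter (8), with last block $(4\zeta_t)_t$. The first context has $2w_t$ in its first coordinate. The second has blocks $2g_{t,j}/(\ell^2\sqrt{d_j})$, and $1/4$ in the $t$th coordinate of the last block. Both have norm at most one.

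Give the learner the reward $r_t$ of the second arm after every round. Independently with probability $2^{-\ell}$, replace $r_t$ by a uniform point of $[-4B,4B]$. This changes any regret by at most $2T^22^{-\ell}$, which is negligible below. Given $b$ and $g_t$, the density of $r_t$ on that interval now lies between $2^{-\ell}/(8B)$ and $2^J$. All one-round log-likelihood ratios are thus bounded by $C\ell$.

Let $\mathcal F_t=(g_s,r_s)_{s\le t}$. We prove by downward induction on $j$ that
$$I(b_j;\mathcal F_m\mid b_{<j})\le d_j/32.\tag{9}$$
For $j=J$, this holds because the information is at most $C\ell m$.

**Step 2: (9) keeps the posterior spread out.** Let $t\le m$, and let $b'$ be a conditionally independent copy of $b$ given $(\mathcal F_t,b_{<j})$. We show that (9) implies
$$\Pr(b_j\text{ and }b_j'\text{ differ in fewer than }d_j/4\text{ places})\le4^{-\ell}.\tag{10}$$
Let $X=\log(2^{d_j}\Pr(b_j\mid\mathcal F_t,b_{<j}))$. Flipping a coordinate of $b$ together with that coordinate of every $g_s$ preserves both the joint law and $X$. Hence $\mathbb E[X\mid b]$ is constant, and is at most $d_j/32$.

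Given $b$, the samples are independent, and changing one of them changes $X$ by at most $C\ell$. By Lemma 1, $m\le100\delta^{-4}2^{-C_2\sqrt\ell}$. McDiarmid's inequality therefore gives
$$\Pr(X>d_j/16)\le\exp\big(-cd_j^2/(m\ell^2)\big)\le4^{-\ell}/2.$$
The same bound holds for $b'$. The values of $b_j'$ with $X\le d_j/16$ that lie in a given Hamming ball of radius $d_j/4$ have posterior mass at most $e^{d_j/16}e^{-d_j/8}\le4^{-\ell}/2$. This proves (10).

**Step 3: a spread-out posterior smooths the noise.** Let $j<J$, and assume (9) for $j+1$. In round $t$, let $W$ be the sum of the terms of $V_t$ at levels $j,\dots,J$. Let $q$ be its conditional law given $(\mathcal F_{t-1},g_t,b_{\le j})$.

We have $\mathbb E|\widehat q(\xi)|^2=\mathbb Ee^{\mathrm i\xi(W-W')}$, where $W'$ is computed from a conditionally independent copy of $b$. Average over $g_t$ first. Using (10) at level $j+1$ and $|\sin y/y|\le e^{-c\min\{y^2,1\}}$, we obtain
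$$\mathbb E|\widehat q(\xi)|^2\le4^{-\ell}+e^{-c\min\{\xi^24^{-j},\,d_{j+1}\}}\le2\cdot4^{-\ell}\qquad\text{for }|\xi|\ge\ell2^j.\tag{11}$$

Set
$$k=\lceil\sqrt\ell\rceil,\quad\tau=2^{-j-2k},\quad G=\mathrm{Unif}[0,\tau],\quad\widetilde P=P*\mathrm{Unif}[0,2^{-J}],$$
and let $\mathsf I$ be the unit mass at zero. Then
$$\mathsf I=G*\psi+(\mathsf I-G)^{*k},\qquad\psi=\sum_{l=0}^{k-1}(\mathsf I-G)^{*l}.$$
The signed measure $\psi$ has total mass one, total variation norm at most $2^k$, and support in $[0,2^{-j}]$.

For $|\xi|<\ell2^j$ we have $|1-\widehat G(\xi)|\le\tau|\xi|\le2^{-k}$. For other $\xi$, use $|1-\widehat G|\le2$ and (11). Plancherel's identity and $\|\widetilde P\|_2^2\le2^J$ give
$$\mathbb E\|\widetilde P*(\mathsf I-G)^{*k}*q\|_2^2\le2^{J+1}4^{k-\ell}.$$
This function is supported on an interval of length $6B$, so its expected $L^1$ norm is at most $2^{-\ell/2}$.

Let $q_0$ be the conditional law of $W$ clipped to $[-\ell2^{-j},\ell2^{-j}]$. Hoeffding's inequality gives $\mathbb E\,\mathrm{TV}(q,q_0)\le2e^{-c\ell^2}$. Let $f$ be the density of $\widetilde P*G$, and put $\mu=\psi*q_0$. We have shown that
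$$\widetilde P*q=f*\mu+e,\qquad\mathbb E\|e\|_1\le1/T.\tag{12}$$
Here $\mu$ has total mass one, norm at most $2^k$, and support in $|y|\le2\ell2^{-j}$.

**Step 4: the induction step.** Put $\phi_x(y)=y^2/(|y|+f(x))$, with $0/0=0$. This function is even and convex. It satisfies $\phi_x(y)\le|y|$, and $\phi_x(sy)\le s^2\phi_x(y)$ for $s\ge1$. For $a\ge0$,
$$\tfrac14\phi_x(a-f(x))\le\big(\sqrt a-\sqrt{f(x)}\big)^2\le2\phi_x(a-f(x)).$$
Since $f*\mu-f=\int(f(\cdot-y)-f)\,d\mu(y)$, these properties and (12) give
$$H^2(\widetilde P*q,f)\le16\cdot4^k\sup_{|y|\le2\ell2^{-j}}H^2(f(\cdot-y),f)+4\|e\|_1 .$$
By contraction under convolution, Lemma 5 and the triangle inequality, the supremum is at most $(2\ell4^k)^2\chi_P(\tau)$. Proposition 1 gives $\chi_P(\tau)\le C/(\tau^2\bar n)$. Thus
$$\mathbb EH^2(\widetilde P*q,f)\le2^{C\sqrt\ell}4^j/\bar n.$$

Translate both laws by the contribution of $b_{<j}$, and mix in the uniform component from Step 1. The first becomes the conditional law of $r_t$ given $(\mathcal F_{t-1},g_t,b_{\le j})$. The second does not depend on $b_j$. By (1),
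$$I(b_j;r_t\mid\mathcal F_{t-1},g_t,b_{<j})\le2^{C\sqrt\ell}4^j/\bar n.$$
Summing over $t\le m$ proves (9) when $C_2$ is large enough.

**Step 5: regret.** Let $V_t'$ be a conditionally independent copy of $V_t$ given $(\mathcal F_{t-1},g_t)$. Whichever arm is chosen, the expected regret in round $t$ is at least
$$\mathbb E\min\{(V_t-w_t)_+,\,(w_t-V_t')_+\}.$$
If $|V_t|,|V_t'|\le\ell\delta$, the average over $w_t$ equals $(V_t-V_t')_+^2/(8\ell\delta)$. By (10) at level $j_0$, $\mathbb E(V_t-V_t')^2\ge\delta^2/4$. The event $\max\{|V_t|,|V_t'|\}>\ell\delta$ contributes at most $Ce^{-c\ell^2}\le\delta^2/8$ to this second moment.

By the symmetry between $V_t$ and $V_t'$, each round costs at least $\delta/(128\ell)$. The total regret is therefore at least $c\,\delta m/\ell$, which proves Theorem 3. ∎
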